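# Logarithmic Delay Closes the Gap Between Online and Offline Differential Privacy for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privatized trajectory of a Markov chain should be one that the chain could have produced. This requirement is costly online, because a single wrong transition can separate the output from the true trajectory for a long time. We ask how long a mechanism must wait before releasing each state in order to be as accurate as an offline mechanism. For irreducible chains with $N$ states and privacy parameter $\epsilon$, the answer is of order $\ln(N)/\epsilon$, whatever the horizon, diameter, or mixing time. With such a delay, the error rate of the offline exponential mechanism is matched on every feasible input, to any fixed tolerance, with privacy parameter $(1+\eta)\epsilon$ for any fixed $\eta>0$. The optimal offline error rate is matched with parameter $(2+\eta)\epsilon$. If constant factors are allowed in privacy and error, then tolerance $\delta$ is reached with delay $O(\ln(N/\delta)/\epsilon)$, and a chain with one branching state shows that this is optimal. As a consequence, the privacy parameter needed to track all chains of out-degree $\Delta$ with delay $D$ and error rate $\delta$ is $\Theta\big(\ln(\Delta/\delta)+\ln(N)/(D+1)\big)$.

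## 1 Introduction

Routes through a road network and sequences of device modes are often modeled by Markov chains, and sharing them can expose the people who generate them. Word differential privacy [1], [2] protects such a trajectory by releasing a random word that is close to it in Hamming distance.

Chen, Leahy, Jones, and Hale [2] gave two mechanisms whose outputs are always feasible for a given chain. Their offline mechanism reads the whole word and samples from the exponential mechanism. Their online mechanism releases each state immediately, and it moves at random when the true state cannot be reached. In their traffic experiment an early error keeps the online mechanism off course, which they attribute to its ignorance of future states.

This leads us to ask how much of the future a mechanism needs to see. A natural guess is that the delay should be long enough to steer from any state to any other, which can take order $N^2$ steps on $N$ states. We show that order $\ln(N)/\epsilon$ steps suffice for every irreducible chain.

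Our first contribution is a lower bound. On a simple chain whose offline error rate is negligible, no mechanism with delay much below $\ln(N)/\epsilon$ improves appreciably on ignoring its input (Theorem 1).

The second contribution is a method for joining separately privatized blocks into one feasible word. Between blocks, it privately selects a *checkpoint*, which is a state that can be reached from the true trajectory and can quickly rejoin it. A logarithmic window suffices for this even when the true state cannot be identified.

The third contribution is three delayed mechanisms built on checkpoints. They match the offline mechanism of [2] input by input (Theorem 2), match the best offline mechanism (Theorem 3), and attain the optimal order of delay (Theorem 4). The fourth contribution is the resulting trade-off among privacy, delay, and accuracy, which is tight up to a constant factor (Theorem 5).

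The closest later works are [3] and [4]. The first improves the offline mechanism of [2] using permute-and-flip, and its mechanism belongs to the class that Theorems 3 and 4 compete against. The second gives an online mechanism that steers toward the true state, with adjacency and error measured by shortest-path distances. We differ by allowing delay and by comparing against the offline optimum of each chain.

Delay has been used to improve the private release of numerical streams [5], where there is no feasibility constraint. Without privacy, lookahead has been studied for real-time coding [6] and for online Markov decoding [7], where the guarantees depend on the diameter of the chain.

Several of our tools have antecedents. The checkpoint score is modeled on the exponential mechanism for the interior point problem [8]. Mechanism 3 is a form of selection from private candidates, for which Liu and Talwar [9] obtained the factor two in privacy. Lemma 3 is in the spirit of [10], which shows that an exponential mechanism on a net is nearly optimal for metric privacy on connected spaces.

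Sections 2 and 3 give definitions and problem statements. Section 4 gives the lower bound, Section 5 develops the mechanisms, Section 6 gives the trade-off, and Section 7 concludes. Proofs are in the appendices.

**Notation.** Let $[n]=\{1,\dots,n\}$. The restriction of a word $x$ to an interval of integers $J$ is $x_J$. The Hamming distance is $d$, and $d_J(x,y)=d(x_J,y_J)$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

## 2 Preliminaries on Markov Chains

Fix a public irreducible Markov chain $(S,P,s_0)$ with $N=|S|\ge2$, and fix a horizon $n$. A word $x\in S^n$ is *feasible* if $P(x_{t-1},x_t)>0$ for all $t\in[n]$, where $x_0=s_0$. The set of feasible words is $\mathcal L$.

To avoid special cases at the ends of the horizon, we pad every word with a public symbol $*$ at all times $t<0$ and $t>n$. Let $S_t$ be the set of symbols that feasible words can have at time $t$.

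**Definition 1 (Paths and Links).** A *path* on an interval $J$ is the restriction to $J$ of a feasible word. Its *endpoints* are its first and last symbols. Two pairs $(u,s)$ and $(v,t)$ are *linked* if some feasible word has symbol $u$ at time $s$ and symbol $v$ at time $t$.

Two feasible words that agree at some time can be cut and joined there. Thus links are transitive along increasing times.

## 3 Privacy Background and Problem Statements

### 3.1 Basic Definitions

A *mechanism* is a randomized map $M$ from $S^n$ to $\mathcal L$. Its output is therefore always feasible.

**Definition 2 (Word Differential Privacy [1], [2]).** A mechanism $M$ is *$\epsilon$-private* if
$$\mathbb P[M(x)=y]\le e^{\epsilon d(x,x')}\,\mathbb P[M(x')=y]\quad\text{for all }x,x'\in S^n\text{ and all }y.$$

This is word $\epsilon$-differential privacy with adjacency parameter $k=1$. Replacing $\epsilon$ by $\epsilon/k$ protects changes of $k$ symbols, which is how the mechanisms of [2] are calibrated.

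**Definition 3 (Delay).** A mechanism has *delay* $D$ if, for each $t$, the law of its first $t$ output symbols depends only on the input symbols up to time $t+D$.

Online mechanisms have delay $0$, and every mechanism has delay $n-1$. The input is generated without feedback from the output. We consider two criteria for accuracy:
$$\mathrm{err}^{\rm av}(M)=\mathbb E\,d(X,M(X)),\qquad \mathrm{err}^{\rm wc}(M)=\max_{x\in\mathcal L}\mathbb E\,d(x,M(x)),$$
where $X$ is generated by the chain. For either criterion, $\mathrm{OPT}(\epsilon)$ is the least error of any $\epsilon$-private mechanism, with no restriction on delay. Statements without superscripts hold for each criterion separately.

### 3.2 Problem Statements

**Problem 1.** Bound from below the error of all $\epsilon$-private mechanisms with delay $D$, on a chain for which $\mathrm{OPT}(\epsilon)$ is small.

**Problem 2.** For an arbitrary irreducible chain, construct private mechanisms with offline accuracy whose delay is independent of $n$ and as small as possible.

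**Problem 3.** Find the privacy parameter needed to guarantee error rate $\delta$ with delay $D$, in terms of the size and out-degree of the chain.

### 3.3 Background: Exponential Mechanism

We use two standard facts about the exponential mechanism [11], [12].

- **(E1)** If nonnegative weights, not all zero, satisfy $g(y\mid x)\le e^{\beta d(x,x')}g(y\mid x')$, then sampling $y$ in proportion to $g(y\mid x)$ is $2\beta$-private.
- **(E2)** If one of at most $K$ indices is sampled in proportion to $e^{-\lambda F_i}$, then $\mathbb E F_i\le\min_jF_j+\ln(K)/\lambda$.

The offline mechanism of [2, Mechanism 3], denoted $M_{\exp}$, outputs $y\in\mathcal L$ with probability proportional to $e^{-\epsilon d(x,y)/2}$.

## 4 A Lower Bound on Delay

We solve Problem 1 with a model of a vehicle that waits at a depot and occasionally drives a fixed loop.

**Definition 4 (Depot Chain).** The depot chain has $S=\{0,\dots,N-1\}$ and $s_0=0$. From $0$ it moves to $1$ with probability $1/N$ and otherwise stays. From $i\ge1$ it moves to $i+1 \bmod N$.

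For this chain, $\mathbb P[X_t\ne0]\to\frac{N-1}{2N-1}\ge\frac13$ as $t\to\infty$.

**Theorem 1 (Solution to Problem 1).** *On the depot chain, $\mathrm{OPT}(\epsilon)\le N+nNe^{-\epsilon(N-1)/4}$. However, the output $Y=M(X)$ of any $\epsilon$-private mechanism with delay $D$ satisfies, for every $t\in[n]$,*
$$\mathbb P[Y_t\ne X_t]\ge\frac{\theta}{1+\theta}\,\mathbb P[X_t\neq0],\qquad\text{where }\theta=(N-1)e^{-\epsilon(D+1)}.$$

*Proof:* Given in Appendix A. ∎

**Remark 1.** Always reporting the depot has error probability $\mathbb P[X_t\ne0]$. Thus the input is nearly useless until $\epsilon(D+1)$ approaches $\ln N$. For $N=1001$ and $\epsilon=1$, the long-run offline error rate is below $10^{-100}$. With delays $0$, $3$, and $6$, it is at least $0.498$, $0.473$, and $0.238$, respectively.

## 5 Generating Private Runs with Logarithmic Delay

We now turn to Problem 2. Fix $\epsilon>0$, $\delta\in(0,\frac12]$, and $\eta\in(0,1]$, and set
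$$\Lambda=\ln(N/\delta),\qquad L=\lceil40\Lambda/\epsilon\rceil,\qquad m=2L+1.$$
For an interval $J$, a *$J$-mechanism* is a randomized map that takes $x_J$, for any $x\in S^n$, to a path on $J$. Its privacy is defined as in Definition 2.

### 5.1 Checkpoints

**Mechanism 1 (Checkpoint Mechanism).** Fix a period $T>m$. Partition time into alternating *gaps* of length $m$ and *blocks* of length $T-m$, and fix an $I$-mechanism for each block $I$. On input $x$, proceed as follows.

1. *Checkpoints.* For a gap $G$ with center $\tau$ and for $v\in S_\tau$, let $\chi(v)$ be the number of $t\in G$ for which $(x_t,t)$ is not linked with $(v,\tau)$. Sample a checkpoint $(v,\tau)$ in proportion to $e^{-\epsilon\chi(v)/2}$.

2. *Drafts.* On each block $I$, run its $I$-mechanism to obtain a path $Y_I$, called the draft.

3. *Splicing.* Suppose $I$ lies between checkpoints $(v,\tau)$ and $(v',\tau')$. The times $t\in I$ at which $(Y_t,t)$ is linked with both form an interval $A$, possibly empty. If the checkpoints are linked, let $z_{[\tau,\tau']}$ be a path from $v$ to $v'$ that equals $Y$ on $A$. Otherwise, let $z_{[\tau,\tau'-1]}$ be any path starting at $v$, and set $z_{\tau'}=v'$.

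4. *Recovery.* The output $y$ copies $z$ until $z$ makes an infeasible transition. It then moves in rounds of $N^2$ steps. A round starting from time $t$ follows a path to a uniformly random element of $S_{t+N^2}$. Copying resumes when a round ends at the current symbol of $z$.

**Lemma 1.** *Mechanism 1 is well defined and has delay $T+L$. If the drafts are $\epsilon'$-private with $\epsilon'\ge\epsilon$, then it is $\epsilon'$-private. For each $x\in\mathcal L$ there is a random set $H\subseteq[n]$ with $\mathbb E|H|\le\delta n/10$ such that $Y_t=x_t$ implies $y_t=x_t$ at every block time $t\notin H$.*

*If $\epsilon\ge10\Lambda$, there is also a polynomial-time $\epsilon$-private mechanism with delay $0$ and $\mathrm{err}^{\rm wc}\le\delta n$.*

*Proof:* Given in Appendix B. ∎

The output therefore keeps almost every correct symbol of the drafts. It remains to make a draft, which sees only one block, as accurate as a mechanism that sees the whole word.

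### 5.2 Matching the Exponential Mechanism

For a block $I$ and the endpoints $w$ of some path on $I$, let $Z_w(\beta)=\sum_ye^{-\beta d(x_I,y)}$, where the sum is over paths on $I$ with endpoints $w$.

**Mechanism 2 (Delayed Exponential Mechanism).** Let $\beta=\epsilon/2$ and $\gamma=\eta\epsilon/4$. Run Mechanism 1 with the following drafts. First sample $w$ in proportion to $\big(Z_w(\beta+\gamma)/Z_w(\beta)\big)^{\eta/5}$. Then sample a path $y$ with endpoints $w$ in proportion to $e^{-(\beta+\gamma)d(x_I,y)}$.

**Theorem 2 (Solution to first part of Problem 2).** *There is a $(1+\eta)\epsilon$-private mechanism $M$ with delay $O\big(\frac{\ln(N/\delta)}{\eta^2\delta\epsilon}\big)$ such that*
$$\mathbb E\,d(x,M(x))\le\mathbb E\,d(x,M_{\exp}(x))+\delta n\quad\text{for every }x\in\mathcal L.$$
*It uses a number of arithmetic operations polynomial in $N$ and $n$.*

*Proof:* Given in Appendix C. ∎

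### 5.3 Matching Every Offline Mechanism

The next two mechanisms use a design law $\pi$ on $\mathcal L$, whose marginal on an interval $J$ is $\pi_J$. For the average criterion, $\pi$ is the law of the chain.

For the worst-case criterion, we take an arbitrary $\pi$ and bound the $\pi$-average error in terms of $\mathrm{OPT}^{\rm wc}(\epsilon)$. Mechanisms with a given privacy parameter and delay form a polytope, and the error is bilinear in $\pi$ and the mechanism. The minimax theorem then gives one mechanism that meets the bound on all of $\mathcal L$.

For a law $\mu$ on paths on $J$, let $b_J(\mu)$ be the least $\mu$-average error of an $\epsilon$-private $J$-mechanism. Let $V_J(w)$ be the maximum of $b_J(\mu)$ over laws on paths with endpoints $w$. With $X\sim\pi$, let $W_J$ be the endpoints of $X_J$, and define
$$\ell(J)=\begin{cases}\mathbb E\,b_J\big(\pi_J(\cdot\mid W_J)\big)&\text{for the average criterion,}\\ \mathbb E\,V_J(W_J)&\text{for the worst-case criterion.}\end{cases}$$
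In both cases, a mechanism that is told the true endpoints for free can achieve error at most $\ell(J)$ on $J$.

**Lemma 2.** *For any finite family of disjoint intervals, $\sum_J\ell(J)\le\mathrm{OPT}(\epsilon)$.*

*Proof:* Given in Appendix D. ∎

The endpoints are sensitive, but they take at most $N^2$ values, so we can select among them privately.

**Mechanism 3 (Delayed Optimal Mechanism).** For each block $I$ and each value $w$ of $W_I$ with positive probability, let $M_w$ be an $I$-mechanism that attains $b_I(\pi_I(\cdot\mid w))$. Run Mechanism 1 with drafts sampled in proportion to
$$e^{-\eta\epsilon d(x_I,y)/2}\sum_w\mathbb P[M_w(x_I)=y].$$

**Theorem 3 (Solution to second part of Problem 2).** *There is a $(2+\eta)\epsilon$-private mechanism $M$ with delay $O\big(\frac{\ln(N/\delta)}{\eta\delta\epsilon}\big)$ and*
$$\mathrm{err}(M)\le\mathrm{OPT}(\epsilon)+\delta n.$$

*Proof:* Given in Appendix D. ∎

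### 5.4 Attaining the Optimal Delay

The factor $1/\delta$ in these delays comes from conceding errors in every gap. We remove it by running two staggered copies of Mechanism 1.

A weight $u$ is *balanced* for a law $\mu$ if $u(x)u(y)e^{-2\epsilon d(x,y)}$ is a joint law with both marginals equal to $\mu$. This is a symmetric Sinkhorn scaling [13]. To obtain one, minimize the coercive function
$$\tfrac12\sum_{x,y}e^{f(x)+f(y)-2\epsilon d(x,y)}-\sum_x\mu(x)f(x)$$
over functions $f$ on the support of $\mu$. Then set $u=e^f$ there and $u=0$ elsewhere.

**Mechanism 4 (Staggered Mechanism).** Run two independent copies of Mechanism 1 with $T=30m$, one shifted by $15m$. Sample each draft in proportion to $u(y)e^{-2\epsilon d(x_I,y)}$. Here $u=\pi_I$ for the average criterion, and $u$ is balanced for $\pi_I$ for the worst-case criterion.

The *core* of a block is the block without its first and last $m$ times. Time splits into stretches of length $15m$, with one stretch starting at time $1$. Each consists of $12m$ times in a core of both copies, followed by $3m$ times in a core of only one copy, called the *target*.

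The output follows one copy at a time. In each stretch, it switches to the target when the two copies first release the same symbol during the initial $12m$ times. If they never do, it does not switch.

**Theorem 4 (Solution to third part of Problem 2).** *There is an $8\epsilon$-private mechanism $M$ with delay $O\big(\frac{\ln(N/\delta)}{\epsilon}\big)$ and*
$$\mathrm{err}(M)\le67\,\mathrm{OPT}(\epsilon)+\delta n.$$
*For the average criterion, it uses a number of arithmetic operations polynomial in $N$ and $n$.*

*Proof:* Given in Appendix E. ∎

**Remark 2.** This order of delay is optimal whatever constants replace $8$ and $67$. Take $C\ge1$, $\delta\le\frac1{6(C+1)}$, and $\epsilon\ge4\Lambda/(N-1)$. The depot chain then has $\mathrm{OPT}(\epsilon)\le N+\delta n$. Suppose that for every $n$ some $C\epsilon$-private mechanism with delay $D$ has error at most $C\,\mathrm{OPT}(\epsilon)+\delta n$. Theorem 1, applied with parameter $C\epsilon$, gives $\frac\theta{1+\theta}\le3(C+1)\delta\le\frac12$. Hence $\theta\le6(C+1)\delta$, that is,
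$$D+1\ge\frac1{C\epsilon}\ln\frac{N-1}{6(C+1)\delta}.$$

## 6 The Trade-off Between Privacy and Delay

Consider all irreducible chains with at most $N$ states and at most $\Delta$ feasible transitions from each state. Let $\epsilon^*$ be the infimum of those $\epsilon$ for which every such chain, at every horizon $n$, has an $\epsilon$-private mechanism with delay $D$ and $\mathrm{err}^{\rm wc}\le\delta n$.

**Theorem 5 (Solution to Problem 3).** *For all $2\le\Delta\le N$, $D\ge0$, and $0<\delta\le1/9$,*
$$\epsilon^*=\Theta\left(\ln\frac\Delta\delta+\frac{\ln N}{D+1}\right).$$

*Proof:* Given in Appendix F. ∎

**Remark 3.** On networks of bounded degree, real-time release can force the privacy parameter to grow with the size of the network. A delay of $\ln N$ steps removes this dependence.

## 7 Conclusion

We showed that a delay logarithmic in the number of states recovers offline accuracy on every irreducible Markov chain, at a constant-factor cost in the privacy parameter. We also showed that no smaller order of delay does so in general.

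Two questions remain open. We do not know whether the factor $2+\eta$ in Theorem 3 can be lowered to $1+\eta$, as it is in Theorem 2. In addition, Theorem 3 and the worst-case part of Theorem 4 are existence results, and we do not give efficient implementations of them.

## Appendix A: Proof of Theorem 1

A feasible word has symbol $i\ge1$ at time $t$ exactly when it has symbol $1$ at time $t-i+1$.

*Offline bound.* For $1\le t\le n-N+2$, let $c_t=|\{i\in[N-1]:x_{t+i-1}=i\}|$. Each input symbol contributes to at most one count, so adding independent Laplace noise of scale $2/\epsilon$ to all counts is $\epsilon$-private. Flag $t$ if its noisy count exceeds $(N-1)/2$. Output the word that enters state $1$ at exactly those flagged times that have no flag in the preceding $N-1$ times. This word is feasible.

For feasible $x$ we have $c_t=(N-1)\mathbf 1[x_t=1]$, so each decision is wrong with probability $\frac12e^{-\epsilon(N-1)/4}$. For $t\le n-N+2$, the output at time $t$ is correct if all decisions in $(t-2N,t]$ are correct. A union bound gives the claim.

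*Lower bound.* Condition on $X_0,\dots,X_{t-1}$ with $X_{t-1}=0$. Two continuations differ in at most $D+1$ places up to time $t+D$. Their later symbols can be made equal without changing the law of $Y_t$. Thus the probability that $Y_t=1$ varies by a factor of at most $e^{\epsilon(D+1)}$ among continuations. Staying at the depot is $N-1$ times as likely as leaving, so
$$\mathbb P[Y_t=1,\ X_t\ne1]\ge\theta\,\mathbb P[Y_t=X_t=1].$$
By the first sentence of this appendix, the same inequality holds with any $i\ge1$ in place of $1$.

Let $a=\mathbb P[Y_t=X_t\ne0]$. Summing over $i$ gives $\mathbb P[Y_t\ne X_t]\ge\theta a$. We also have $\mathbb P[Y_t\ne X_t]\ge\mathbb P[X_t\ne0]-a$. Adding $\theta$ times the second inequality to the first gives the result. ∎

## Appendix B: Proof of Lemma 1

*Splicing.* By transitivity, the times at which the draft is linked with the earlier checkpoint form a final segment of $I$. Those at which it is linked with the later checkpoint form an initial segment. Hence $A$ is an interval, and the path in Step 3 exists by concatenation.

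*Recovery.* We check that each $u\in S_t$ is linked with every element of $S_{t+N^2}$. This is trivial if $t+N^2>n$. Otherwise, let $c\le N$ be the length of a cycle through $u$. The sets of states reachable from $u$ in exactly $jc$ steps increase with $j$, and each determines the next. They are therefore constant for $j\ge N-1$. By irreducibility their union is the cyclic class of $u$, and each further step maps a whole cyclic class onto the next one. Since $N^2\ge(N-1)c$, the state $u$ reaches, in exactly $N^2$ steps, the whole class that contains $S_{t+N^2}$.

We always have $z_t\in S_t$. Given $z$, each round thus ends on $z$ with probability at least $1/N$. If $z$ has $B$ infeasible transitions, then
$$\mathbb E[d(y,z)\mid z]\le N^3B.\tag{1}$$

*Privacy and delay.* Changing one input symbol changes $\chi(v)$ by at most $1$, so checkpoints are $\epsilon$-private by (E1). Checkpoints and drafts use independent randomness and read disjoint parts of the input. Steps 3 and 4 are post-processing. For $t\in(\tau,\tau']$, the output up to time $t$ uses inputs only up to time $\tau'+L\le t+T+L$.

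*Accuracy.* Let $x\in\mathcal L$. Call a checkpoint $(v,\tau)$ *good* if it is linked with both $(x_{\tau-L},\tau-L)$ and $(x_{\tau+L},\tau+L)$. If it is not linked with the latter, then by transitivity it is linked with no $(x_t,t)$ for $\tau\le t\le\tau+L$. The other case is symmetric. So a bad checkpoint has $\chi(v)\ge L+1$, while $\chi(x_\tau)=0$. Each checkpoint is therefore bad with probability at most $p=Ne^{-20\Lambda}$.

Suppose both checkpoints next to $I$ are good. Then every $(x_t,t)$ with $t\in I$ is linked with both. Hence the checkpoints are linked, and each $t\in I$ with $Y_t=x_t$ lies in $A$ and has $z_t=x_t$.

Let $H$ consist of the times in $[n]$ that lie in a block next to a bad checkpoint or have $y_t\ne z_t$. Since $\mathbb EB\le2pn$, (1) gives
$$\mathbb E|H|\le2pn(1+N^3)\le3N^4(\delta/N)^{20}n\le\delta n/10.$$

*Large $\epsilon$.* Suppose $\epsilon\ge10\Lambda$. Sample each $z_t\in S_t$ independently in proportion to $\exp(-\frac\epsilon2\mathbf 1[z_t\ne x_t])$, and apply Step 4. This is $\epsilon$-private and has delay $0$. For feasible $x$, each $z_t$ is wrong with probability at most $Ne^{-5\Lambda}$, and $B\le2d(x,z)$. By (1), the error is at most $Ne^{-5\Lambda}(1+2N^3)n\le\delta n$. ∎

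The last case proves Theorems 2–4 when $\epsilon\ge10\Lambda$. In Appendices C–E we therefore assume $\epsilon<10\Lambda$, so that
$$80\Lambda/\epsilon\le m\le110\Lambda/\epsilon.$$

## Appendix C: Proof of Theorem 2

The weight of $w$ in Mechanism 2 satisfies (E1) with constant $\frac\eta5(2\beta+\gamma)\le\eta\epsilon/4$. The choice of $w$ is therefore $\eta\epsilon/2$-private. Given $w$, the choice of path is $2(\beta+\gamma)$-private. By composition, each draft is $(1+\eta)\epsilon$-private.

Let $r_w(\beta)=-\frac{\partial}{\partial\beta}\ln Z_w(\beta)$. This is the expected error of a path with endpoints $w$ sampled in proportion to $e^{-\beta d(x_I,y)}$. It is nonincreasing because $\ln Z_w$ is convex. Hence
$$F_w=\frac1\gamma\ln\frac{Z_w(\beta)}{Z_w(\beta+\gamma)}\quad\text{satisfies}\quad r_w(\beta+\gamma)\le F_w\le r_w(\beta).$$
Mechanism 2 samples $w$ in proportion to $e^{-\eta\gamma F_w/5}$. By (E2), the expected error of the draft is at most
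$$\min_wr_w(\beta)+h,\qquad\text{where } h=\frac{40\ln N}{\eta^2\epsilon}.$$
Conditioned on having endpoints $w$ on $I$, the output of $M_{\exp}$ has expected error $r_w(\beta)$ on $I$. So the draft's expected error exceeds that of $M_{\exp}$ on $I$ by at most $h$.

Set $T=\lceil4(m+h)/\delta\rceil$ and start a block at time $1$. If $n\le T$, use $M_{\exp}$ itself. Otherwise, at most $2n/T$ blocks and $2n/T$ gaps meet $[n]$. Count every gap time as an error. Lemma 1 then bounds the excess error by
$$\frac{2n}T(m+h)+\frac{\delta n}{10}\le\delta n.\tag{2}$$
The delay is at most $2T$, which has the stated order. The sums $Z_w$, the links, and the required paths are all computed by dynamic programming over states and times. ∎

## Appendix D: Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Let $M$ be $\epsilon$-private. Let $X'$ be a random feasible word such that, for each $J$ in the family, $X'_J$ is independent of the rest of $X'$ given its endpoints $W'_J$.

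For each $w$, define a $J$-mechanism as follows. Complete the input with an independent sample of the rest of $X'$ given $W'_J=w$, run $M$, and restrict the output to $J$. This is $\epsilon$-private, so
$$\mathbb E\,d_J(X',M(X'))\ge\mathbb E\,b_J\big(\mathrm{Law}(X'_J\mid W'_J)\big).$$

For the average criterion, let $X'$ follow the chain and sum over $J$.

For the worst-case criterion, fix $x\in\mathcal L$, and let $w_J$ be the endpoints of $x_J$. Obtain $X'$ by replacing each $x_J$ with an independent sample from a law that attains $V_J(w_J)$. The endpoints are unchanged, so $X'$ is feasible. Thus $\sum_JV_J(w_J)\le\mathrm{err}^{\rm wc}(M)$. Averaging over $x\sim\pi$ gives the claim. ∎

*Proof of Theorem 3.* Let $\gamma=\eta\epsilon/2$. The weights in Mechanism 3 satisfy (E1) with constant $\epsilon+\gamma$, so each draft is $(2+\eta)\epsilon$-private.

Fix $x_I$, and let $Z$ be the sum of the weights. For every $w$, Jensen's inequality gives
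$$Z\ge\mathbb E\,e^{-\gamma d(x_I,M_w(x_I))}\ge e^{-\gamma\,\mathbb E d(x_I,M_w(x_I))}.$$
The draft satisfies $\mathbb E\,e^{\gamma d(x_I,Y_I)}\le N^2/Z$. Applying Jensen's inequality again,
$$\mathbb E\,d(x_I,Y_I)\le\mathbb E\,d(x_I,M_w(x_I))+h,\qquad\text{where } h=\frac{4\ln N}{\eta\epsilon}.$$
Take $w$ to be the endpoints of $x_I$ and average over $\pi$. The draft then has expected error at most $\ell(I)+h$.

Set $T=\lceil4(m+h)/\delta\rceil$ and start a block at time $1$. If $n\le T$, use an optimal offline mechanism. Otherwise, Lemma 1, Lemma 2, and the count in (2) bound the error by $\mathrm{OPT}(\epsilon)+\delta n$. The delay is at most $2T$. ∎

## Appendix E: Proof of Theorem 4

We first compare the drafts of Mechanism 4 with mechanisms that receive side information.

**Lemma 3.** *Let $\mu$ be a law on paths on $J$, and let $X\sim\mu$. Let $w(\cdot)$ be a function on paths with at most $K$ values, and set $\bar b=\mathbb E\,b_J(\mu(\cdot\mid w(X)))$. Given $X$, sample $Y$ in proportion to $u(y)e^{-2\epsilon d(X,y)}$, where either $u=\mu$ or $u$ is balanced for $\mu$. Then there is a random variable $R\ge0$ with*
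$$\mathbb ER\le10\bar b\qquad\text{and}\qquad\mathbb E\,e^{\epsilon(d(X,Y)-R)}\le K.$$
*In particular, $\mathbb E\,d(X,Y)\le10\,b_J(\mu)$.*

*Proof.* Let $x$ and $y$ range over the support of $\mu$. Write $\mu_w=\mu(\cdot\mid w)$. Let $p_w(o\mid x)$ be the output probabilities of a $J$-mechanism attaining $b_J(\mu_w)$, and let $\bar p_w(o)=\sum_x\mu_w(x)p_w(o\mid x)$. By privacy, an output with $\bar p_w(o)=0$ never occurs, and we omit such outputs. With $w=w(x)$, define
$$\kappa(x,y)=\sum_o\frac{p_w(o\mid x)\,p_w(o\mid y)}{\bar p_w(o)},\qquad\psi(x)=\frac{\kappa(x,x)}{\mathbb P[w(X)=w]}.$$

The map $y\mapsto\mu_w(y)\kappa(x,y)$ is the law of a posterior sample drawn after observing the output on $x$. Let $\rho(x)$ be the mean of $d(x,y)$ under this law. A posterior sample has the same joint law with the output as $X$ does. The triangle inequality therefore gives $\mathbb E\rho(X)\le2\bar b$.

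Let $\Phi_a(x)=\sum_y\mu(y)e^{-ad(x,y)}$. Privacy gives $\kappa(x,y)\le\kappa(x,x)e^{\epsilon d(x,y)}$. Keeping only those $y$ with $w(y)=w$ and using Jensen's inequality,
$$\psi(x)\Phi_a(x)\ge\sum_y\mu_w(y)\kappa(x,y)e^{-(a+\epsilon)d(x,y)}\ge e^{-(a+\epsilon)\rho(x)}.\tag{3}$$

Privacy also gives $\Phi_\epsilon(x)p_w(o\mid x)\le q_w(o)$, where $q_w(o)=\sum_y\mu(y)p_w(o\mid y)$. Hence
$$\sum_x\mu_w(x)\kappa(x,x)\Phi_\epsilon(x)\le\sum_oq_w(o)\frac{\sum_x\mu_w(x)p_w(o\mid x)}{\bar p_w(o)}=1.$$
Summing over $w$ yields
$$\mathbb E[\psi(X)\Phi_\epsilon(X)]\le K.\tag{4}$$

If $u=\mu$, take $R=3\rho(X)$. By (3),
$$\mathbb E[e^{\epsilon d(X,Y)}\mid X]=\frac{\Phi_\epsilon(X)}{\Phi_{2\epsilon}(X)}\le\psi(X)\Phi_\epsilon(X)e^{\epsilon R},$$
and (4) completes this case.

If $u$ is balanced, let $Z(x)=\sum_yu(y)e^{-2\epsilon d(x,y)}=\mu(x)/u(x)$. Since $Z(y)\le e^{2\epsilon d(x,y)}Z(x)$,
$$Z(x)=\sum_y\frac{\mu(y)}{Z(y)}e^{-2\epsilon d(x,y)}\ge\frac{\Phi_{4\epsilon}(x)}{Z(x)}.$$
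Then (3) gives $Z(x)^{-2}\le\psi(x)e^{5\epsilon\rho(x)}$. Take $R=\frac52(\rho(X)+\rho(Y))$. Because $Y\sim\mu$, we have $\mathbb ER\le10\bar b$. Moreover,
$$\mathbb E\,e^{\epsilon(d(X,Y)-R)}\le\sum_{x,y}\mu(x)\mu(y)e^{-\epsilon d(x,y)}\sqrt{\psi(x)\psi(y)}\le K,$$
by the arithmetic–geometric mean inequality, symmetry, and (4).

The final claim follows by taking $K=1$ and applying Jensen's inequality. ∎

The next lemma shows that there is no additive loss between two times at which a draft is correct.

**Lemma 4.** *Let $X\sim\pi$, and let $Y$ be a draft of Mechanism 4 on a block $I$. For an interval $J\subseteq I$, let $E_J$ be the event that $X_J$ and $Y_J$ have the same endpoints. Then $\mathbb E[d_J(X,Y)\mathbf 1_{E_J}]\le10\,\ell(J)$.*

*Proof.* Consider first the average criterion. Given $X$ and $E_J$, the Markov property shows that $Y_J$ has law proportional to $\pi_J(y\mid W_J)e^{-2\epsilon d(X_J,y)}$. Bound $\mathbb P[E_J\mid X]$ by $1$, and apply the final claim of Lemma 3 conditionally on $W_J$.

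For the worst-case criterion, $(X_I,Y)$ has law $u(x)u(y)e^{-2\epsilon d(x,y)}$. For $t\in I\setminus J$, write
$$e^{-2\epsilon\mathbf 1[x_t\ne y_t]}=\sum_af_a(x_t)f_a(y_t).$$
Here $a$ ranges over all symbols and one extra index $\bot$. We take $f_\bot\equiv e^{-\epsilon}$, and $f_a(s)=\sqrt{1-e^{-2\epsilon}}\,\mathbf 1[s=a]$ for a symbol $a$. For endpoints $w$ and $\mathbf a=(a_t)_{t\in I\setminus J}$, define on paths $\xi$ on $J$
$$u_{w,\mathbf a}(\xi)=\mathbf 1[\xi\text{ has endpoints }w]\sum_{x:\,x_J=\xi}u(x)\prod_{t\in I\setminus J}f_{a_t}(x_t).$$
Summing out the coordinates outside $J$ gives
$$\mathbb P[X_J=\xi,\ Y_J=\zeta,\ E_J]=\sum_{w,\mathbf a}u_{w,\mathbf a}(\xi)\,u_{w,\mathbf a}(\zeta)\,e^{-2\epsilon d(\xi,\zeta)}.$$

After normalization, each nonzero term is a symmetric joint law whose weight is balanced for its own marginal. That marginal is supported on paths with endpoints $w$. By Lemma 3, the mean distance under this joint law is at most $10V_J(w)$. For fixed $w$, the masses of the terms sum to $\mathbb P[E_J,\,W_J=w]\le\mathbb P[W_J=w]$. The claim follows. ∎

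*Proof of Theorem 4.* Each copy is $4\epsilon$-private by (E1) and Lemma 1, so Mechanism 4 is $8\epsilon$-private. Its output is feasible because it switches only when the copies coincide. Its delay is at most $31m=O(\Lambda/\epsilon)$. For the average criterion, drafts are sampled by the forward–backward recursion.

We next bound the errors of a draft on the core $Q$ of a block $I$. Let $R$ be given by Lemma 3 with $\mu=\pi_I$ and $w(\cdot)$ the endpoints. Then $\mathbb ER\le10\,\ell(I)$. Let $F$ be the event that $d_I(X,Y)-R>m/16$. Markov's inequality gives
$$\mathbb P[F]\le N^2e^{-\epsilon m/16}\le N^2e^{-5\Lambda}\le\delta/100.$$

For $0\le i<m$, let $J_i\supseteq Q$ be $I$ without its first and last $i$ times. These intervals have pairwise distinct end times. If $d_I(X,Y)\le m/4$, then at least $3m/4$ of the events $E_{J_i}$ occur. If $d_I(X,Y)>m/4$ and $F$ does not occur, then $d_I(X,Y)\le4R/3$. In all cases,
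$$d_Q(X,Y)\le\frac4{3m}\sum_{i=0}^{m-1}d_{J_i}(X,Y)\mathbf 1_{E_{J_i}}+\frac43R+|Q\cap[n]|\,\mathbf 1_F.$$

Take expectations and sum over the blocks of one copy that meet $[n]$. For fixed $i$, the intervals $J_i$ from different blocks are disjoint. Lemmas 2 and 4 thus bound the expected core errors of the drafts by $\frac{80}3\mathrm{OPT}(\epsilon)+\delta n/100$. By Lemma 1, the output of that copy has at most $\delta n/10$ further expected errors in its cores.

Finally, consider one stretch of length $15m$. Suppose the copies coincide at some time among its first $12m$ times, counting padded times. Then every output error in the stretch is a core error of one of the copies. Otherwise, at least one copy is wrong at each of those $12m$ times, while the output makes at most $15m$ errors. So the output has at most $5/4$ times as many errors as the two copies have in their cores. Its expected error is at most
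$$\frac54\cdot2\left(\frac{80}3\,\mathrm{OPT}(\epsilon)+\frac{11}{100}\,\delta n\right)\le67\,\mathrm{OPT}(\epsilon)+\delta n.\qquad∎$$

## Appendix F: Proof of Theorem 5

*Upper bound.* Fix $x\in\mathcal L$. At most $\Delta^j$ feasible words differ from $x$ on exactly a given set of $j$ times. The normalizing sum of $M_{\exp}$ is at least $1$, so
$$\mathbb E\,e^{d(x,M_{\exp}(x))}\le\big(1+\Delta e^{1-\epsilon/2}\big)^n.$$
Jensen's inequality gives $\mathrm{OPT}^{\rm wc}(\epsilon)\le n\Delta e^{1-\epsilon/2}$.

Let $C$ be the constant in the delay bound of Theorem 4. Apply that theorem with tolerance $\delta/2$ and
$$\epsilon=2+2\ln\frac{134\Delta}\delta+\frac{C\ln(2N/\delta)}{D+1}.$$
The error is at most $\delta n$, and the delay is an integer smaller than $D+1$. Hence $\epsilon^*\le8\epsilon$, which has the stated order.

*Lower bound.* Suppose $\epsilon$ has the property that defines $\epsilon^*$. First take $n=1$ and a chain on $\Delta$ states in which all transitions are feasible. For any state $s$,
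$$\delta\ge\sum_{s'\ne s}\mathbb P[M(s)=s']\ge e^{-\epsilon}(\Delta-1)(1-\delta).$$
Since $\Delta/\delta\ge18$, this gives $\epsilon\ge\frac12\ln(\Delta/\delta)$.

Next take the depot chain, whose out-degree is $2$, and let $n\to\infty$. Theorem 1 gives $\frac\theta{1+\theta}\le3\delta\le\frac13$. Thus $\theta\le\frac12$, and
$$\epsilon(D+1)\ge\ln\big(2(N-1)\big)\ge\ln N.$$
Averaging the two lower bounds on $\epsilon$ completes the proof. ∎
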